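# The last iterate of Antipin's extragradient method in games with functional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Antipin's extragradient method for monotone two person games with convex inequality constraints. Let $\mu$ be the steplength $\alpha$ times the smaller of two Lipschitz constants: that of the constraints and that of the non-potential part of the game. If $\alpha\le 1/(4L)$, where $L$ is the total Lipschitz constant, the residual of the $N$th iterate is $O(\alpha^{-1}RN^{-1/2+C\mu^2})$, where $R$ is the initial distance to a solution. For every $0<\mu\le1$ and $N\ge C\mu^{-8}$ we construct a bilinear zero-sum game on polytopes in which the $N$th iterate violates linear constraints by at least $c\,\alpha^{-1}RN^{-1/2+c\mu^2}$. Thus no fixed steplength gives this method the worst-case rate $N^{-1/2}$ of Korpelevich's method.

**Keywords:** Two person game, extragradient method, Lagrange multipliers, last iterate, lower bound.

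## 1 Introduction

Let $X_1,X_2$ be closed convex subsets of Euclidean spaces, let $\Omega=X_1\times X_2$, and consider the game

$$
\begin{aligned}
x_1^*&\in\operatorname{Argmin}\{f_1(x_1,x_2^*)+\varphi_1(x_1)\mid g_1(x_1)\le0,\ x_1\in X_1\},\\
x_2^*&\in\operatorname{Argmin}\{f_2(x_1^*,x_2)+\varphi_2(x_2)\mid g_2(x_2)\le0,\ x_2\in X_2\}.
\end{aligned}\tag{1}
$$

Write $v=(x_1,x_2)$, $K=(\nabla_1f_1,\nabla_2f_2)$, $\varphi=\varphi_1+\varphi_2$ and $g=(g_1,g_2)$. With a vector of multipliers $p$, put $z=(v,p)\in\mathcal Z=\Omega\times\mathbb R^m_+$ and

$$
T(z)=\big(K(v)+\nabla\varphi(v)+\nabla g(v)^\top p,\ -g(v)\big),\qquad
\operatorname{res}(z)=\operatorname{dist}\big(0,\,T(z)+\mathcal N(z)\big),\tag{2}
$$

where $\mathcal N(z)$ is the normal cone to $\mathcal Z$. A *solution* is a point with zero residual. In a convex game it consists of an equilibrium and its multipliers. The residual is always at least the constraint violation $|g(v)_+|$.

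Antipin 2003 proposed the process

$$
\begin{aligned}
\bar p^k&=\pi_+(p^k+\alpha g(v^k)),&
\bar v^k&=\pi_\Omega\big(v^k-\alpha T_v(v^k,\bar p^k)\big),\\
p^{k+1}&=\pi_+(p^k+\alpha g(\bar v^k)),&
v^{k+1}&=\pi_\Omega\big(v^k-\alpha T_v(\bar v^k,\bar p^k)\big).
\end{aligned}\tag{3}
$$

Here $\pi$ denotes a projection, and the subscripts $v,p$ denote components. He proved that the iterates converge to a solution, with decreasing distance to it, and he obtained the same conclusion for coupled constraints. He gave no rate. We ask what rate can be added to these theorems.

If $\bar p^k$ is replaced by $p^k$ in the formula for $\bar v^k$, then (3) becomes the method of Korpelevich 1976 for the operator $T$. For that method Golowich et al. 2020 proved a last-iterate lower bound of order $N^{-1/2}$. The matching upper bound for monotone Lipschitz operators is due to Gorbunov, Loizou and Gidel 2021 without constraints, and to Cai, Oikonomou and Zheng 2022 on arbitrary closed convex sets. Upadhyaya, Latafat and Giselsson 2025 improved the constant.

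Both processes belong to the relative-error scheme of Solodov and Svaiter 1999, for which Monteiro and Svaiter 2010 bounded the best iterate and the average. Those bounds do not concern the last iterate. Cai et al. 2024 found slow last iterates for optimistic methods that accumulate all past gradients, which (3) does not do. An upper bound whose exponent depends on the steplength appears in Attia et al. 2025 for stochastic gradient descent. We know of no published last-iterate estimate for (3) in monotone games.

We show that the use of the predicted multiplier changes the exponent. Let $L_K,L_g$ be Lipschitz constants of $K,g$, and put

$$\mu=\alpha\min\{L_K,L_g\}.$$

Under the hypotheses of Section 2, which include $\alpha L\le1/4$, the worst-case exponent of the residual is

$$\tfrac12-\Theta(\mu^2).$$

Theorem 1 gives the upper estimate. It yields the rate $N^{-1/2}$ for convex programming ($K=0$), and recovers it for games without functional constraints. Theorem 2 gives the lower estimate, using bilinear zero-sum games on polytopes with $O(\ln N)$ variables. These games depend on $N$ and $\alpha$. Theorem 3 shows that, for affine constraints and unit Lipschitz constants, the best constant steplength for a given horizon $N$ yields exactly the order $\sqrt{\ln N/N}$. We do not determine the constant in $\Theta(\mu^2)$.

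## 2 Discussion of the problem

The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ are absolute too. In this section and the next we make four assumptions.

**(a)** $K$ is monotone and $L_K$-Lipschitz on $\Omega$.

**(b)** The function $\varphi$ and the components of $g$ are convex and differentiable on the whole space, and $\|\nabla g\|\le L_g$ on $\Omega$.

**(c)** All $p^k,\bar p^k$ lie in a convex set $P\subseteq\mathbb R^m_+$ such that, for $p\in P$, the gradient of $\ell_p=\varphi+\langle p,g\rangle$ is $L_0$-Lipschitz on the whole space.

**(d)** A solution $z^*$ exists, $z^0\in\mathcal Z$, and $\alpha L\le1/4$, where $L=L_K+L_0+L_g$.

Put $R=|z^0-z^*|$. Condition (c) is a form of Antipin's hypothesis that the multipliers are bounded. For affine $g$ one may take $P=\mathbb R^m_+$. We never use separability of $\varphi$ or $g$. Hence any convex potential may be moved between $K$ and $\varphi$, as long as (a)–(d) hold.

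Let $\mathcal D_p(v',v)=\ell_p(v')-\ell_p(v)-\langle\nabla\ell_p(v),v'-v\rangle\ge0$. For $z=(v,p)$ and $z'=(v',p')$ in $\mathcal Z$,

$$\langle T(z)-T(z'),z-z'\rangle=\langle K(v)-K(v'),v-v'\rangle+\mathcal D_p(v',v)+\mathcal D_{p'}(v,v').$$

Thus $B=\alpha T$ is monotone. If $p'\in P$, the standard inequality for smooth convex functions gives

$$
\alpha^2|\nabla\ell_{p'}(v)-\nabla\ell_{p'}(v')|^2\le2\alpha^2L_0\mathcal D_{p'}(v,v')\le\tfrac12\langle B(z)-B(z'),z-z'\rangle.\tag{4}
$$

Moreover, $T(z)-T(z')$ is the sum of

$$\big(K(v)-K(v')+\nabla\ell_{p'}(v)-\nabla\ell_{p'}(v'),\,0\big)\quad\text{and}\quad\big(\nabla g(v)^\top(p-p'),\,g(v')-g(v)\big).$$

Therefore $B$ is $\frac14$-Lipschitz on $\Omega\times P$.

We write (3) as

$$\bar z^k=z^k-B(v^k,\bar p^k)-\bar n^k,\qquad z^{k+1}=z^k-B(\bar z^k)-n^{k+1},$$

with $\bar n^k\in\mathcal N(\bar z^k)$ and $n^{k+1}\in\mathcal N(z^{k+1})$. Since $\mathcal Z$ is a product, every normal cone inequality holds for the $v$ and $p$ components separately. Introduce

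$$
\begin{aligned}
r^k&=z^k-z^{k+1},& e^k&=z^{k+1}-\bar z^k,\\
\xi^k&=B(v^k,\bar p^k)-B(z^k),&\delta^k&=B(v^k,\bar p^k)-B(\bar z^k),\\
\varepsilon_k&=\langle n^{k+1},e^k\rangle\ge0,&\omega_k&=4|e^k|^2+2\varepsilon_k .
\end{aligned}
$$

The vector $\xi^k$ is what distinguishes (3) from Korpelevich's method. It satisfies

$$\xi^k_p=0,\qquad|\xi^k|\le\alpha L_g(|r^k|+|e^k|).\tag{5}$$

We have $n^{k+1}-\bar n^k=\delta^k-e^k$ and $\langle\bar n^k,e^k\rangle\le0$. Consequently

$$0\le\langle n^{k+1},e^k\rangle\le\langle\delta^k-e^k,e^k\rangle,\qquad|e^k|\le|\delta^k|,\tag{6}$$

and the same holds for each of the two components. From $|\delta^k|\le\frac14(|r^k|+|e^k|)$ we now get

$$|e^k|\le|\delta^k|\le\tfrac13|r^k|,\qquad\omega_k\le4|\delta^k|^2\le\tfrac12|r^k|^2.\tag{7}$$

Next compare two moments $j$ and $k$. Monotonicity of $B$, the inequality $\langle n^{j+1},z^{j+1}-\bar z^k\rangle\ge0$, and the same inequality with $j,k$ exchanged give

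$$\langle r^j-r^k,\bar z^j-\bar z^k\rangle\ge-\varepsilon_j-\varepsilon_k.$$

Expand the square of $z^j-z^k=(z^{j+1}-z^{k+1})+(r^j-r^k)$ and use

$$2\langle r^j-r^k,e^j-e^k\rangle\ge-\tfrac12|r^j-r^k|^2-4|e^j|^2-4|e^k|^2.$$

The result is

$$|z^{j+1}-z^{k+1}|^2+\tfrac12|r^j-r^k|^2\le|z^j-z^k|^2+\omega_j+\omega_k.\tag{8}$$

The same calculation applies with the stationary trajectory $z^*$ in place of $z^j$. By (7), the distance $|z^k-z^*|$ does not increase, and so

$$|z^k-z^*|\le R,\qquad|r^k|\le2R.\tag{9}$$

## 3 Upper estimate for the last iterate

We first show that $\omega_k$ is at most a telescoping term plus $O(\mu^2|r^k|^2)$. For $k\ge1$ put

$$u^k=B(z^k)+n^k,\quad w^k=u^k-r^k,\quad D_k=\langle u^k-u^{k+1},r^k\rangle,\quad Q_k=2D_k+|w^k|^2.$$

The use of a residual such as $|u^k|$ as a potential comes from Cai, Oikonomou and Zheng 2022. In our process it need not decrease. We have

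$$|u^{k+1}-r^k|\le\tfrac14|e^k|,\qquad\alpha\operatorname{res}(z^{k+1})\le|u^{k+1}|\le2|r^k|.\tag{10}$$

The number $D_k$ is the sum of the three nonnegative terms

$$\langle B(z^k)-B(z^{k+1}),r^k\rangle,\qquad\langle n^k,r^k\rangle,\qquad-\langle n^{k+1},r^k\rangle.$$

Expanding squares gives

$$Q_k=|u^k|^2-|u^{k+1}|^2+|u^{k+1}-r^k|^2\le|u^k|^2-|u^{k+1}|^2+\tfrac1{16}|e^k|^2.\tag{11}$$

We estimate $e^k$ in two ways. By the definitions,

$$n^k-\bar n^k=w^k-e^k+\xi^k.\tag{12}$$

Multiply (12) by $e^k$ and use $\langle\bar n^k,e^k\rangle\le0$ and $\langle n^k,r^k+e^k\rangle\ge0$. This gives $|e^k|^2\le\langle w^k+\xi^k,e^k\rangle+\langle n^k,r^k\rangle$, whence

$$|e^k|^2\le|w^k+\xi^k|^2+2\langle n^k,r^k\rangle.$$

The same holds for the $p$ components, where $\xi^k_p=0$. Therefore

$$|e^k|\le\sqrt{Q_k}+|\xi^k|,\qquad|e^k_p|\le\sqrt{Q_k}.\tag{13}$$

For the second estimate, pass from $(v^k,\bar p^k)$ to $\bar z^k$ through the points $(v^k,p^{k+1})$ and $z^{k+1}$. On each of the first and last segments, $B$ changes by at most $|e^k|/4$. On the middle segment apply (a) and (4), with $z=z^k$ and $z'=z^{k+1}$. Together with (6), this yields

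$$|e^k_v|\le|\delta^k_v|\le\alpha L_K|r^k|+\tfrac12\sqrt{Q_k}+\tfrac12|e^k|.\tag{14}$$

If $L_g\le L_K$, combine (5) with the first inequality of (13). Otherwise combine (14) with the second. In either case,

$$|e^k|\le3\sqrt{Q_k}+2\mu|r^k|.\tag{15}$$

Thus $\frac1{16}|e^k|^2\le\frac34Q_k+\mu^2|r^k|^2$, and (11) implies

$$\kappa_k:=Q_k+\mu^2|r^k|^2\le4\big(|u^k|^2-|u^{k+1}|^2\big)+5\mu^2|r^k|^2.\tag{16}$$

It remains to estimate $\varepsilon_k$. For this we apply monotonicity at a point which the process does not visit. Fix $k\ge2$ and put $\rho^2=\kappa_{k-1}+\kappa_k$. By (10) and (15), the vectors $e^{k-1},e^k$ are $O(\rho)$, and any two of

$$u^{k-1},\quad r^{k-1},\quad u^k,\quad r^k,\quad u^{k+1}$$

differ by $O(\rho)$. Let $e'=e^k$ if $L_g\le L_K$, and $e'=(0,e^k_p)$ otherwise. The point

$$y=\tfrac12(z^{k-1}+z^{k+1}-e')$$

belongs to $\Omega\times P$, and $y-z^k=\frac12(r^{k-1}-r^k-e')=O(\rho)$. Monotonicity and the normal cone inequalities give

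$$
\begin{aligned}
\langle B(y)-u^{k-1},y-z^{k-1}\rangle&\ge0,\\
\langle B(y)-u^{k+1},y-z^{k+1}\rangle&\ge\langle n^{k+1},z^{k+1}-y\rangle\ge\tfrac12\langle n^{k+1},e'\rangle.
\end{aligned}
$$

Twice their sum is

$$\langle n^{k+1},e'\rangle\le\langle u^{k-1}-u^{k+1},r^{k-1}+r^k\rangle+\langle u^{k-1}+u^{k+1}-2B(y),e'\rangle.$$

The first product on the right equals $2D_{k-1}+2D_k+O(\rho^2)=O(\rho^2)$. The second equals $2\langle n^k,e'\rangle+O(\rho^2)$. By (12) and $\langle\bar n^k,e'\rangle\le0$,

$$\langle n^k,e'\rangle\le\langle w^k-e^k+\xi^k,e'\rangle\le C\rho^2.$$

The last step uses (5): in the first case $\xi^k=O(\rho)$, and in the second $\langle\xi^k,e'\rangle=0$.

Hence $\langle n^{k+1},e'\rangle\le C\rho^2$. In the second case the remaining part $\langle n^{k+1}_v,e^k_v\rangle$ of $\varepsilon_k$ is at most $C\rho^2$ by (6) and (14). We conclude that $\omega_k\le C_1(\kappa_{k-1}+\kappa_k)$ with an absolute constant $C_1$.

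Set

$$V_k=C_1\big(4|u^{k-1}|^2+4|u^k|^2+5\mu^2|r^{k-1}|^2\big),\qquad\eta=10C_1\mu^2.$$

By (16) and (10), there is an absolute constant $A$ such that, for $k\ge2$,

$$\omega_k\le V_k-V_{k+1}+\eta|r^k|^2,\qquad0\le V_k\le A\big(|r^{k-1}|^2+|r^{k-2}|^2\big).\tag{17}$$

We shall average (8) over binomially distributed moments. Baillon and Bruck 1996, and Cominetti, Soto and Vaisman 2014, used such distributions for nonexpansive iterations. We also need the inequality of Efron and Stein 1981: if $Y$ is a square-integrable function of independent variables $\zeta_i$, then

$$\operatorname{Var}Y\le\sum_i\mathsf E\operatorname{Var}(Y\mid\zeta_j,\ j\ne i).$$

For vectors, $\operatorname{Var}Y=\mathsf E|Y-\mathsf EY|^2$.

**Theorem 1** *Suppose that conditions (a)–(d) hold. Then for every $N\ge1$ the process (3) satisfies*

$$\operatorname{res}(z^N)\le\frac{CR}{\alpha}\,N^{-1/2+C\mu^2}.$$

*Proof.* By (10) it suffices to show that $|r^{N-1}|\le CRN^{-1/2+2\eta}$. By (9) we may assume $N\ge3$ and $\eta\le1/4$.

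Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{0,1\}$. Define

$$J_\tau=N-\sum_{i\le\tau}\zeta_i,\qquad W_\tau=\operatorname{Var}z^{J_\tau}\quad(\tau\le N),\qquad a_\tau=\tfrac14\mathsf E|r^{J_\tau-1}|^2\quad(\tau<N).$$

Conditioning on $\zeta_{\tau+1}$ gives

$$W_{\tau+1}=\tfrac12W_\tau+\tfrac12\operatorname{Var}z^{J_\tau-1}+\tfrac14|\mathsf Er^{J_\tau-1}|^2.$$

Take for $j,k$ in (8) two independent copies of $J_\tau-1$. Averaging yields

$$\operatorname{Var}z^{J_\tau-1}\ge W_\tau+\tfrac12\operatorname{Var}r^{J_\tau-1}-\mathsf E\omega_{J_\tau-1}.$$

These two relations give the left inequality below, and the Efron–Stein inequality gives the right one:

$$W_\tau+a_\tau-\tfrac12\mathsf E\omega_{J_\tau-1}\le W_{\tau+1}\le(\tau+1)a_\tau.\tag{18}$$

In particular, $W_\tau$ is nondecreasing, by (7).

Put $\beta=1-2\eta\in[\frac12,1]$ and $\Sigma_\tau=\sum_{i<\tau}a_i$. Observe that

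$$\tfrac12\mathsf E(V_{J_\tau-1}-V_{J_\tau})=\mathsf EV_{J_{\tau+1}}-\mathsf EV_{J_\tau}.$$

Substituting (17) into (18) and summing, we obtain

$$\beta\Sigma_\tau\le W_\tau+\mathsf EV_{J_\tau},\qquad0\le\tau\le N-2.\tag{19}$$

Since $8a_{\tau+1}=\mathsf E(|r^{J_\tau-1}|^2+|r^{J_\tau-2}|^2)$, we have $a_\tau\le2a_{\tau+1}$ and $\mathsf EV_{J_\tau}\le8Aa_{\tau+1}$. Also $W_\tau\le W_{\tau+2}\le(\tau+2)a_{\tau+1}$. Thus (19) gives

$$\beta\Sigma_{\tau+1}\le(\tau+4+8A)\,a_{\tau+1}.$$

With $A'=8A+3$, it follows that for $1\le\tau\le N-1$,

$$\Sigma_{\tau+1}\ge\Big(1+\frac{\beta}{\tau+A'}\Big)\Sigma_\tau\ge\Big(\frac{\tau+1+A'}{\tau+A'}\Big)^{\beta}\Sigma_\tau.$$

Hence $\Sigma_{N-2}\ge a_0N^\beta/(1+A')$. On the other hand, (9), (17) and (19) give $\beta\Sigma_{N-2}\le(1+8A)R^2$. As $a_0=|r^{N-1}|^2/4$, we obtain $|r^{N-1}|^2\le CR^2N^{-1+2\eta}$. ∎

## 4 A linear model of the process

We now prepare the lower estimate. The auxiliary notation of Sections 2 and 3 is no longer in use.

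The strategy set will have two smooth boundary pieces. All predictions will fall on one piece and all iterates on the other. In a suitable limit, the process is linear for as long as this pattern persists. It can then have growing modes, although the distance to the solution decreases. We first describe these modes. In Section 5 we combine them so that the pattern does persist.

Let $0<h\le1$, $0<\theta\le h^2$ and $d\in\{1,2\}$. Take real $d\times d$ matrices $M,\bar M,\Gamma$ with entries of modulus at most $16$, the first two diagonal and the third symmetric. Put

$$F=I+\theta\Gamma,\quad\Theta=\theta F,\quad q(b,s)=\tfrac12|s+\theta Mb|^2,\quad\bar q(b,s)=\tfrac12|s+\theta\bar Mb|^2.$$

All vectors lie in $\mathbb C^d$, regarded as the Euclidean space $\mathbb R^{2d}$.

The first player chooses $(b,s)$ and pays $\langle a,hs+\Theta b\rangle$ to the second, who chooses $a$. The constraint function is $hs-\Theta b$. Apply (3) with unit steplength and without projecting $a$ or $p$. Replace the projection of $(b,s)$ by the proximal map of $\bar q$ in the prediction, and by that of $q$ in the second half-step. Here $\operatorname{prox}_q(x)$ is the minimizer of $q(\cdot)+\frac12|\cdot-x|^2$.

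In the variables $w=a-p$ and $y=h(a+p)$, one step is

$$
\begin{aligned}
\bar b&=b-\Theta(w-hs+\Theta b)-\theta\bar M\bar\nu,&\bar s&=s-y-h^2s+h\Theta b-\bar\nu,\\
b^+&=b-\Theta(w+2\Theta b)-\theta M\nu,& s^+&=s-y-2h^2s-\nu,\\
w^+&=w+2\Theta\bar b,& y^+&=y+2h^2\bar s,
\end{aligned}\tag{20}
$$

where $\bar\nu=\bar s+\theta\bar M\bar b$ and $\nu=s^++\theta Mb^+$. The term $h\Theta b$, on which the construction depends, comes from the predicted multiplier.

We seek trajectories of the form

$$b^+=(I+\theta Z)b,\quad\bar b=(I+\theta\bar Z)b,\quad w=Ub,\quad s=\theta Sb,\quad\bar s=\theta\bar Sb,\quad y=\theta Yb,$$

with constant complex matrices. Write $\theta=h^2\vartheta$, $V=(S+M)(I+\theta Z)$ and $\bar V=\bar S+\bar M(I+\theta\bar Z)$. Equations (20) hold provided that

$$
\begin{aligned}
\bar Z&=-FU-\theta(F^2-hFS+\bar M\bar V),&\bar S&=(1-h^2)S-Y+hF-\bar V,\\
Z&=-FU-\theta(2F^2+MV),&\theta SZ&=-Y-2h^2S-V,\\
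UZ&=2F(I+\theta\bar Z),&2\bar S&=\vartheta YZ.
\end{aligned}\tag{21}
$$

This system is polynomial in the six unknown matrices and in $\vartheta,h,M,\bar M,\Gamma$. At $\vartheta=0$ its two columns separate.

The left column becomes $Z=\bar Z=-U$, $U^2=-2I$. Its solution $U=-i\sqrt2I$ is nondegenerate, because the derivative of $U^2$ there is multiplication by $-2i\sqrt2$. The right column becomes a nonsingular linear system, with solution

$$\bar S=0,\qquad S=S_0:=\frac{\bar M-M-hI}{2+h^2},\qquad Y=-(1+2h^2)S_0-M.$$

These facts hold on the entire compact set of parameters, including $h=0$. By the implicit function theorem, for $\vartheta\le c$ system (21) has a solution within $O(\vartheta)$ of the one just found.

We need one more term of $Z$. The last two equations of the left column give

$$Z^2=-2F^2(I+\theta\bar Z)-\theta(2F^2+MV)Z,$$

and therefore

$$Z^2+2I=-\theta\big[4\Gamma+i\sqrt2\,(4I+M(S_0+M))\big]+O(\theta\vartheta).$$

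Dividing by $Z+i\sqrt2I=2i\sqrt2I+O(\vartheta)$, we find

$$Z=i\sqrt2I+\theta\big[i\sqrt2\,\Gamma-2I-\tfrac12M(S_0+M)+O(\vartheta)\big].$$

Since $e^{-i\sqrt2\theta}(1+i\sqrt2\theta)=1+\theta^2+O(\theta^3)$, the transition matrix $\Lambda=I+\theta Z$ is

$$\Lambda=e^{i\sqrt2\theta}\big(I+\theta^2(H+O(\vartheta))\big),\qquad H=-I-\tfrac12M(S_0+M)+i\sqrt2\,\Gamma.\tag{22}$$

Now fix the parameters. Let $\chi=h/(3+h^2)\ge h/4$. A *double block* has $d=2$ and

$$M=\begin{pmatrix}0&0\\0&2\end{pmatrix},\qquad\bar M=\begin{pmatrix}\chi&0\\0&h-10-6h^2\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&2\\2&0\end{pmatrix}.$$

For this block,

$$S_0=\begin{pmatrix}-\chi&0\\0&-6\end{pmatrix},\qquad H=\begin{pmatrix}-1&2\sqrt2\,i\\2\sqrt2\,i&3\end{pmatrix}.$$

The eigenvalues of $H$ are $1\pm2i$, so both modes grow. A *single block* has $d=1$ and keeps only the upper left entries of these matrices. For it $H=-1$, and we set $b_2=0$.

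In either block, the upper left entries of the diagonal matrices $(S_0+M)^2-(S_0+\bar M)^2$ and $\bar M^2-M^2$ equal $\chi^2$. From now on let $\theta\le c_0h^4$, with a sufficiently small absolute constant $c_0$. Then $\|\Theta\|\le h$ and $\vartheta\le c_0h^2$. Absorbing the errors $O(\vartheta\theta^2|b|^2)$, we obtain along our trajectories

$$\min\big\{(q-\bar q)(b,s),\ (\bar q-q)(\bar b,\bar s)\big\}\ge\theta^2\Big(\frac{h^2}{64}|b_1|^2-C|b_2|^2\Big).\tag{23}$$

We select a trajectory by its final value: $\theta b^N$ is the first coordinate vector. Then $b^{N-\tau}=\Lambda^{-\tau}b^N$. Put $u=\theta^2\tau$ and

$$\widetilde\Lambda=e^{i\sqrt2\theta}\Lambda^{-1}=I-\theta^2(H+O(\vartheta)).$$

For a double block, the norm of $\widetilde\Lambda$ in a fixed eigenbasis of $H$ is at most $1-\theta^2/2$. Hence $\|\widetilde\Lambda^\tau\|\le Ce^{-u/2}$, and telescoping gives $\|\widetilde\Lambda^\tau-I\|\le Cu$. Thus, with an absolute constant $u_*>0$,

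$$\theta|b^{N-\tau}|\le C,\qquad\theta^2|b_2^{N-\tau}|^2\le C\min\{u,1/u\},\qquad\theta|b_1^{N-\tau}|\ge\tfrac12\ \text{ if }u\le u_*.\tag{24}$$

For a single block, $1\le|\widetilde\Lambda|\le1+2\theta^2$, and so

$$1\le\theta|b^{N-\tau}|\le e^2\quad\text{if }u\le1.\tag{25}$$

Finally, $hs-\Theta b=\theta(hS-F)b$, and $a,p$ equal $(y/h\pm w)/2$. For both kinds of block this gives

$$|hs^N-\Theta b^N|\ge\tfrac12,\qquad|(b^0,s^0,a^0,p^0)|\le C|b^0|.\tag{26}$$

## 5 Bilinear games with a slow last iterate

By (23), the first coordinate of a block helps to keep predictions and iterates on their boundary pieces, and the second works against this. By (24), the second coordinate matters only when about $\theta^{-2}$ steps remain. A block which has finished growing can therefore support the growth of faster blocks.

**Theorem 2** *Suppose that $\alpha,L_K,L_g>0$, $\mu=\alpha\min\{L_K,L_g\}\le1$ and $N\ge C\mu^{-8}$. Then there is a game (1), with $O(\ln N)$ variables and functional constraints, such that:*

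- *$X_1$ and $X_2$ are polytopes;*
- *$f_1=-f_2$ is the sum of a bilinear and a linear function, $\varphi=0$, and $g$ is linear;*
- *the Lipschitz constants of $K$ and $g$ are less than $\frac12\min\{L_K,L_g\}$.*

*For a solution $z^*$ and an initial point $z^0\in\mathcal Z$, $z^0\ne z^*$, the process (3) satisfies*

$$\operatorname{res}(z^N)\ge|g(v^N)_+|\ge\frac{c\,|z^0-z^*|}{\alpha}\,N^{-1/2+c\mu^2}.$$

*Proof.* Put $h=\mu/3$ and $\theta_j=2^jN^{-1/2}$. Let $j_*$ be the largest integer with $\theta_{j_*}\le c_0h^4$. The hypothesis on $N$ ensures $j_*\ge0$, and clearly $j_*=O(\ln N)$.

Take a single block with parameter $\theta_0$ and double blocks with parameters $\theta_1,\dots,\theta_{j_*}$. Multiply the trajectory of block $j$ by $\rho_j>0$, where

$$\rho_0^2=1,\qquad\rho_j^2=\gamma(1+\gamma)^{j-1}\quad(j\ge1),\qquad\gamma=c_1h^2\le1.$$

The absolute constant $c_1$ is chosen below. Note that $\sum_{j\le l}\rho_j^2=(1+\gamma)^l$. From now on $b,s,a,p,\Theta$ denote direct sums over the blocks, and $q,\bar q$ denote the sums of the block functions.

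We claim that for $0\le k\le N$,

$$q(b^k,s^k)\ge\bar q(b^k,s^k),\qquad\bar q(\bar b^k,\bar s^k)\ge q(\bar b^k,\bar s^k).\tag{27}$$

Put $u_j=\theta_j^2(N-k)$. Let $l$ be the largest index in $\{1,\dots,j_*\}$ with $u_l\le u_*$, or $l=0$ if there is none. By (23)–(25), each difference in (27) is at least

$$\frac{h^2}{256}(1+\gamma)^l-C\gamma\sum_{j=1}^{j_*}(1+\gamma)^{j-1}\min\{u_j,1/u_j\}.$$

For $1\le j\le l$ we have $u_j\le4^{j-l}u_*$, and for $j>l$ we have $1/u_j\le4^{l+1-j}/u_*$. Since $1+\gamma\le2$, the sum is at most

$$(1+\gamma)^l\Big(\frac43u_*+\frac2{u_*}\Big).$$

A sufficiently small $c_1$ therefore gives (27).

Let $\psi=\max\{q,\bar q\}$, which is convex, even and nonnegative. If $x'=\operatorname{prox}_q(x)$ and $q(x')=\psi(x')$, then $x'=\operatorname{prox}_\psi(x)$, because $\psi\ge q$. The same is true of $\bar q$. By (27), the first $N$ steps of our trajectory are thus produced by the single map $\operatorname{prox}_\psi$ in both half-steps.

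From (24)–(26),

$$|(b^0,s^0,a^0,p^0)|^2\le C\sum_j\rho_j^2\theta_j^{-2}\le CN\sum_j2^{-j}\le CN.\tag{28}$$

Using $1+\gamma\ge2^\gamma$, we also have

$$|hs^N-\Theta b^N|^2\ge\tfrac14(1+\gamma)^{j_*}\ge\tfrac14\big(\tfrac12c_0h^4\sqrt N\big)^\gamma\ge cN^{\gamma/2}.$$

The last constant is absolute because $h^2\ln h$ is bounded on $(0,1]$. After changing the sign of the whole trajectory if necessary,

$$|(hs^N-\Theta b^N)_+|\ge cN^{\gamma/4},\tag{29}$$

where the positive part is taken in real coordinates.

It remains to realize this trajectory by projections. Choose $p^*>0$ so large that all $p^*+p^k$ and $p^*+\bar p^k$, $k\le N$, are positive. For $\varepsilon>0$, let $x_1=(b,s,t)$ range over

$$X_1=\{(b,s,t)\mid t\ge\varepsilon\psi(b,s)\},$$

and let $x_2=a$ range over the whole space. Define

$$\alpha f_1=-\alpha f_2=\langle a,hs+\Theta b\rangle-\langle p^*,hs-\Theta b\rangle+\frac t\varepsilon,\qquad\alpha g_1=hs-\Theta b.$$

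The second player has no functional constraint. The Lipschitz constants of $K$ and $g$ are at most $\sqrt2h/\alpha<\mu/(2\alpha)$. Since $t\ge0$ on $X_1$, the point $z^*=(0,p^*)$ is a solution. Start (3) at $b^0,s^0,a^0$, with $t^0=\varepsilon\psi(b^0,s^0)$ and multiplier $p^*+p^0$.

Every point projected onto $X_1$ has the form $(x,t-1/\varepsilon)$. If $\varepsilon t<1$, its projection is $(x',\varepsilon\psi(x'))$, where $x'$ minimizes

$$\tfrac12|x'-x|^2+(1-\varepsilon t)\psi(x')+\tfrac12\varepsilon^2\psi(x')^2.$$

These functions are $1$-strongly convex. When $\varepsilon\to0$, $t\to0$ and $x\to\hat x$, they converge locally uniformly. Hence $x'\to\operatorname{prox}_\psi(\hat x)$ and $\varepsilon\psi(x')\to0$.

By induction over the $2N$ half-steps, the points generated by (3) converge, as $\varepsilon\to0$, to our trajectory with $t=0$ and with multipliers shifted by $p^*$. The projection $\pi_+$ is inactive on the limit trajectory by the choice of $p^*$. Fix a sufficiently small $\varepsilon$. Then (28) and (29) give

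$$|z^0-z^*|\le C\sqrt N,\qquad\alpha|g(v^N)_+|\ge cN^{\gamma/4},$$

which is the required estimate.

Finally, replace each $X_i$ by the convex hull of the origin and the points $x_i^k,\bar x_i^k$, $k\le N$. This polytope lies in the old set and contains all the projections used, so the first $N$ steps are unchanged. The point $z^*$ remains a solution. ∎

The linear terms of this game may be large. Their size enters neither Antipin's hypotheses, nor Theorem 1, nor the residual estimate for Korpelevich's method. The normalized function of the game is antisymmetric and affine in each argument, and both Lipschitz constants are below $1/(2\alpha)$. So the game and the steplength satisfy the hypotheses of Theorem 2 of Antipin 2003.

## 6 Coupled constraints and the choice of steplength

For coupled constraints, Antipin 2003 uses a symmetric, positive semi-definite function $G(v,w)$ that is convex in $w$. The function $g(v)=\frac12G(v,v)$ is then convex, with $\nabla g(v)=\nabla_2G(v,v)$. With this $g$, his process (87), (88) is exactly (3). Therefore Theorem 1 applies to it under (a)–(d). Theorem 2 applies as well: regard $g_1(x_1)\le0$ as a shared constraint, so that $G(v,w)=g(v)+g(w)$.

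A smaller steplength improves the exponent but increases the factor $1/\alpha$. Since our constants are absolute, we can find the best compromise. Consider games with affine constraints which have a solution and satisfy (a)–(c) with $L_K=L_g=L_0=1$. Let $E_N(\alpha)$ be the supremum of $\operatorname{res}(z^N)/|z^0-z^*|$ over these games, their solutions $z^*$ and initial points $z^0\ne z^*$.

**Theorem 3** *For every $N\ge2$,*

$$c\sqrt{\frac{\ln N}{N}}\le\inf_{\alpha>0}E_N(\alpha)\le C\sqrt{\frac{\ln N}{N}}.$$

*Proof.* For the upper estimate, apply Theorem 1 with $\alpha=1/(12\sqrt{1+\ln N})$.

If $\alpha\le1$ and $N\ge C\alpha^{-8}$, then Theorem 2 and the inequality $e^x\ge\sqrt x$ give

$$E_N(\alpha)\ge\frac{c}{\alpha\sqrt N}\,e^{c\alpha^2\ln N}\ge c\sqrt{\frac{\ln N}N}.$$

For the remaining steplengths we use the standard example $f_1=-f_2=\lambda x_1x_2$ on $\mathbb R^2$, without constraints. Its residual is $\lambda|v|$, and each step multiplies $|v|^2$ by $1-\alpha^2\lambda^2+\alpha^4\lambda^4$. If $\alpha>1$, the choice $\lambda=1$ gives $E_N(\alpha)\ge1$. If $N<C\alpha^{-8}$, the choice $\lambda=\min\{1,1/(2\alpha\sqrt N)\}$ gives $E_N(\alpha)\ge\lambda/2\ge cN^{-3/8}$. Both bounds are at least $c\sqrt{\ln N/N}$. ∎
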